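# Universal Approximation with Values in a Polyhedron: a Topological Obstruction to One Hidden Layer and a Classification of Activation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with one hidden layer approximate every continuous function on a compact set. We study what happens when the network must also take its values in a prescribed polyhedron. One hidden layer then fails even up to homotopy. Whatever the activation function and the width, a one-hidden-layer network that maps a spherical shell of $\mathbb R^n$ into a polyhedral sphere of dimension at most $n-2$ is null-homotopic. In particular, the Hopf class needs two hidden layers. We also characterize the continuous activation functions that are universal for polyhedra at some depth: they are those whose networks lack unique continuation. For ReLU, ELU and softsign, two hidden layers with explicit weights suffice. For tanh, GELU and a generic continuous function, no depth does. Finally, if a fixed violation of the constraint is tolerated, the homotopy class alone can force exponential width on one-hidden-layer networks with polynomial Lipschitz constant.

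## 1. Introduction

The Universal Approximation Theorem [3, 12] states that one hidden layer is enough to approximate a continuous map on a compact set. Among continuous activation functions, polynomials are the only exceptions [17]. The theorem does not control where the values of the network lie. If the given map takes values in a set $Y$, such as a set of feasible outputs or a triangulated configuration space, the approximating network will usually leave $Y$.

Paluzo-Hidalgo, Gonzalez-Diaz and Gutiérrez-Naranjo [19] proposed to approximate maps between triangulable spaces by simplicial maps, which stay in the target complex, and to encode these as networks with two hidden layers. Both of their hidden layers are affine, and the nonlinearity sits in an output rule made of indicator functions and a division. This leaves two questions: is the second hidden layer needed, and which ordinary activation functions can do the job? Kratsios et al. [16] later asked whether exact constraints are compatible with universality, and treated non-convex constraints using transformers with random outputs. For ReLU, a positive answer follows from simplicial approximation and the exact representation of piecewise linear functions, for which two hidden layers are now known to suffice [1, 25]. That argument is specific to piecewise linear networks.

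In this paper, we answer both questions. Firstly, we prove an extension theorem that resembles the theorem of Hartogs in complex analysis. If a one-hidden-layer network on $\mathbb R^n$ maps the surroundings of a cavity into a polyhedron of dimension $m\le n-2$, then it also maps the cavity into a polyhedron of dimension at most $m$. Entire homotopy classes are therefore inaccessible, for every activation function and every width. Secondly, we show that a continuous activation function is universal for polyhedra at some depth exactly when one of its networks is constant on an interval without being constant. This is the counterpart of the criterion of [17]. For the usual non-analytic activation functions we give an explicit network with two hidden layers, so two is the exact answer. Thirdly, we prove a width lower bound that tolerates a fixed violation of the constraint.

The earlier topological limitations that we know of concern narrow networks [9, 13, 22], models whose output passes through a single chart [5, 15], or Betti numbers at a given size [7]. The closest predecessor of our obstruction is the fact that one hidden layer cannot produce a nonzero compactly supported function of several variables (see [2, 18, 21]). That fact already prevents density for some targets, and it is essentially the case $m=0$ of our theorem. The depth separations in [4, 6, 24] concern the approximation of a given function, whereas ours holds for all maps in a homotopy class.

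Section 2 fixes the notation, and Section 3 proves the obstruction. Section 4 contains the construction with two hidden layers, and Section 5 the classification of activation functions. The width lower bound is proved in Section 6. Section 7 gives an example and Section 8 concludes.

## 2. Background

In this section, we collect the definitions and classical results used later.

### 2.1. Feed-forward Networks

Throughout the paper, the activation function $\sigma:\mathbb R\to\mathbb R$ is continuous, and $t_+=\max(t,0)$.

**Definition 1.** A *network with $k\ge1$ hidden layers* is a map $A_k\circ\sigma\circ A_{k-1}\circ\dots\circ\sigma\circ A_0$, where the $A_i$ are affine and $\sigma$ acts on each coordinate. The output dimensions of $A_0,\dots,A_{k-1}$ are its *widths*. We write $\mathcal F_k$ for the set of these networks.

For given input and output dimensions, $\mathcal F_k$ is a vector space containing the constants. Moreover, $\mathcal F_k\circ\mathcal F_l\subset\mathcal F_{k+l}$.

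**Theorem 1 (Universal Approximation Theorem [17]).** *If $\sigma$ is not a polynomial and $X\subset\mathbb R^n$ is compact, then $\mathcal F_1$ is dense in $C(X)$.*

Composing with approximations of the identity gives the same statement for every $\mathcal F_k$. Our negative results hold for a class larger than $\mathcal F_1$.

**Definition 2.** A *ridge sum of width $W$* is a map
$$\mathcal N(x)=\sum_{i=1}^W\gamma_i(w_i\cdot x),$$
where $w_i\in\mathbb R^n$ and the $\gamma_i:\mathbb R\to\mathbb R^M$ are continuous. Given a linear subspace $V\subset\mathbb R^n$, a *$V$-function* is a function of the orthogonal projection of $x$ onto $V$.

Every one-hidden-layer network is a ridge sum of the same width, even if each neuron has its own activation function.

### 2.2. Simplicial Complexes

A *polyhedron* is the underlying space $Y=|L|\subset\mathbb R^M$ of a finite simplicial complex $L$. We write $\beta_v(y)$ for the barycentric coordinate of $y\in Y$ at the vertex $v$. The *carrier* of $y$ is the simplex spanned by the vertices with $\beta_v(y)>0$. The *mesh* of $L$ is the largest diameter of a simplex. We use the following standard facts [10, 23].

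- The functions $\beta_v$ are Lipschitz on $Y$, and $L$ has subdivisions of arbitrarily small mesh.
- A finite union of simplices is a polyhedron. If $Y\subset Y'$ are polyhedra, then $Y'$ has a triangulation in which $Y$ is a subcomplex.
- A polyhedron is a retract of a neighbourhood. Hence sufficiently close maps into it are homotopic.

**Definition 3.** The class $\mathcal F_k$ is *universal for polyhedra* if, for every compact $X\subset\mathbb R^n$, every polyhedron $Y$, every continuous $g:X\to Y$ and every $\epsilon>0$, there is $\mathcal N\in\mathcal F_k$ with
$$\mathcal N(X)\subset Y\qquad\text{and}\qquad \sup_X|\mathcal N-g|\le\epsilon .$$
We denote the least such $k$ by $\operatorname{dep}(\sigma)$, and put $\operatorname{dep}(\sigma)=\infty$ if there is none.

The condition $\mathcal N(X)\subset Y$ is what allows $\mathcal N$ to be composed with a homeomorphism from $Y$ onto a triangulable space, as in [19].

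**Definition 4.** A *body with cavities* is a set $X=B\setminus O$, where $B\subset\mathbb R^n$ is compact and convex with nonempty interior, and $O$ is an open set whose closure lies in the interior of $B$.

## 3. One-hidden-layer Networks and Homotopy Classes

In this section, we show that a ridge sum cannot wrap around a cavity when the target has small dimension. We start from the classical fact that sums of ridge functions satisfy a difference equation [21]. Iterating that equation expresses values inside a domain through values near its boundary.

**Proposition 1.** *Let $V_1,\dots,V_T$ be proper subspaces of $\mathbb R^n$, let $D\subset\mathbb R^n$ be bounded and open, and let $U$ be an open neighbourhood of $\partial D$. For each $x_0\in\overline D$ there are a finite set $S$ with $x_0+S\subset U$ and real numbers $a_s$ such that*
$$F(x)=\sum_{s\in S}a_sF(x+s)\qquad(x\in\mathbb R^n)\tag{1}$$
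*whenever $F=F_1+\dots+F_T$ and each $F_j$ is a $V_j$-function with values in a real vector space.*

*Proof.* Choose $\eta>0$ such that the $\eta$-neighbourhood of $\partial D$ lies in $U$. Choose nonzero vectors $h_j\perp V_j$ with $\sum_j|h_j|<\eta$, and a vector $\nu$ orthogonal to none of them. After changing signs, $\nu\cdot h_j>0$ for all $j$.

The difference operator with step $h_j$ annihilates $F_j$. These operators commute, so their product annihilates $F$. Writing $h_I=\sum_{j\in I}h_j$, this says
$$F(x)=\sum_{\emptyset\ne I\subset\{1,\dots,T\}}(-1)^{|I|+1}F(x+h_I).\tag{2}$$
Start from the expression $F(x+0)$, and repeatedly apply (2) to every term $F(x+s)$ with $x_0+s\in D$. Each application increases $\nu\cdot s$ by at least $\min_j\nu\cdot h_j$. Since $D$ is bounded, the process stops.

For each remaining term, $x_0+s$ lies outside $D$ and at distance less than $\eta$ from $\overline D$. Hence $x_0+s\in U$. The process does not depend on $F$. ∎

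Belonging to a union of affine subspaces is a nonlinear condition, so (1) cannot be applied to it directly. We apply (1) to determinants instead, and use a finite colouring to make them vanish.

**Theorem 2 (Extension Theorem).** *Let $\mathcal N:\mathbb R^n\to\mathbb R^M$ be a ridge sum and let $0\le m\le n-2$. Let $D\subset\mathbb R^n$ be bounded and open, and let $U$ be an open neighbourhood of $\partial D$. If $\mathcal N(U)$ is contained in a finite union of affine subspaces of dimension at most $m$, then $\mathcal N(\overline D)$ is also contained in a finite union of affine subspaces of dimension at most $m$.*

*Proof.* Let $V_1,\dots,V_T$ be the subspaces spanned by at most $m+1$ of the vectors $w_i$. They are proper because $m+1<n$. For $z=(z_1,\dots,z_{m+1})\in(\mathbb R^n)^{m+1}$, define
$$\Omega_z(x)=\bigwedge_{a=1}^{m+1}\big(\mathcal N(x+z_a)-\mathcal N(x)\big).$$
This exterior product vanishes exactly when $\mathcal N(x),\mathcal N(x+z_1),\dots,\mathcal N(x+z_{m+1})$ are affinely dependent. Each factor is a ridge sum in $x$ with the same vectors $w_i$. Expanding the product shows that $\Omega_z$ is a sum of $V_j$-functions, for every $z$.

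Fix $x_0\in\overline D$ and take $S$ and $a_s$ from Proposition 1. They do not depend on $z$. Choose an open ball $B_0$ around $x_0$ with $B_0+S\subset U$.

Let $A_1,\dots,A_q$ be the affine subspaces covering $\mathcal N(U)$. For $y\in U$, let $\iota(y)$ be the least index with $\mathcal N(y)\in A_{\iota(y)}$. Give each $x\in B_0$ the colour
$$\big(\iota(x+s)\big)_{s\in S}\in\{1,\dots,q\}^S .$$

Suppose that $x,x+z_1,\dots,x+z_{m+1}\in B_0$ have the same colour. For each $s\in S$, their translates by $s$ are mapped into a single $A_i$. Any $m+2$ points of $A_i$ are affinely dependent, so $\Omega_z(x+s)=0$. By (1), $\Omega_z(x)=0$.

Therefore the image of each colour class lies in an affine subspace of dimension at most $m$. There are finitely many colours, and finitely many balls $B_0$ cover $\overline D$. ∎

**Theorem 3.** *Let $X\subset\mathbb R^n$ be a body with cavities, and let $Y$ be a polyhedron of dimension $m\le n-2$. Let $\mathcal N$ be a ridge sum with $\mathcal N(X)\subset Y$. Then:*

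1. *For every continuous $f:Y\to S^m$, the map $f\circ\mathcal N:X\to S^m$ is null-homotopic.*
2. *The homomorphism $\mathcal N_*:\widetilde H_m(X)\to\widetilde H_m(Y)$ is zero, with any coefficients.*

*In particular, if $Y$ is homeomorphic to $S^m$, then $\mathcal N:X\to Y$ is null-homotopic.*

*Proof.* Write $X=B\setminus O$. Shrink $B$ slightly towards an interior point, so that the interior $D$ of the smaller copy still contains $\overline O$. Then $U=\operatorname{int}B\setminus\overline O$ is an open neighbourhood of $\partial D$ contained in $X$.

By Theorem 2, the compact set $\mathcal N(\overline D)$ lies in finitely many simplices of dimension at most $m$. Their union with $Y$ is an $m$-dimensional polyhedron $Y'$, and $\mathcal N(B)\subset Y'$. Triangulate $Y'$ with $Y$ as a subcomplex.

Since $\pi_j(S^m)=0$ for $j<m$, the map $f$ extends over $Y'$ simplex by simplex. Thus $f\circ\mathcal N$ extends over the convex set $B$, which proves (1).

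Since $Y'$ has no $(m+1)$-simplices, $\widetilde H_m(Y)\to\widetilde H_m(Y')$ is injective. Its composition with $\mathcal N_*$ factors through $\widetilde H_m(B)=0$, which proves (2). ∎

**Corollary 1.** *Let $X\subset\mathbb R^n$ be a spherical or cubical shell of positive thickness, and let $Y$ be a polyhedral $m$-sphere with $m\le n-2$. No nonzero element of $\pi_{n-1}(S^m)$ is represented by a one-hidden-layer network $X\to Y$. Consequently, $\operatorname{dep}(\sigma)\ge2$ for every $\sigma$.*

*Proof.* The first statement is a case of Theorem 3. For the second, take the Hopf class in $\pi_3(S^2)$ and recall that sufficiently close maps into $Y$ are homotopic. ∎

**Remark 1.** The bound $m\le n-2$ is sharp. Put
$$\operatorname{clip}(t)=(t+1)_+-(t-1)_+-1.$$
Applied to each coordinate, this gives a one-hidden-layer ReLU network that retracts $[-2,2]^n\setminus(-1,1)^n$ onto the $(n-1)$-sphere $\partial[-1,1]^n$.

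**Remark 2.** Proposition 1 also covers curved targets defined by polynomial equations of degree less than $n$. If $p$ is one of the equations, then $p\circ\mathcal N$ is a sum of $V$-functions for proper subspaces $V$. By (1), it vanishes on $B$ as soon as it vanishes on $X$. So for $n\ge3$, every ridge sum from a body with cavities into a round sphere or an orthogonal group is null-homotopic.

## 4. Simplicial Approximation with Two Hidden Layers

In this section, we show that a second hidden layer removes the obstruction, under a local condition on $\sigma$.

**Definition 5.** A *hinge* of $\sigma$ is a network $\rho\in\mathcal F_1$ of one variable that vanishes on $[-1,0]$ and is positive and nondecreasing on $(0,1]$.

By an *exponential polynomial* we mean a linear combination of functions $t^je^{\lambda t}$ with $\lambda\in\mathbb R$.

**Proposition 2.** *The following activation functions have a hinge:*

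1. *every non-analytic $\sigma$ that is an exponential polynomial on each of finitely many intervals covering $\mathbb R$, such as ReLU and its integer powers, leaky ReLU, hard tanh, hard swish, ELU and SELU;*
2. *the softsign function $\sigma(t)=t/(1+|t|)$.*

*Proof.* (1) After a translation, $\sigma$ equals two different exponential polynomials $e_-$ and $e_+$ just to the left and right of $0$. For each $h>0$, the function $e_-$ satisfies a recurrence $\sum_{j=0}^rc_je_-(t-jh)=0$, with $c_0=1$ and with $r$ independent of $h$.

For small $h$, the network $\sum_jc_j\sigma(t-jh)$ therefore vanishes on $[-h,0]$ and equals $e_+-e_-$ on $[0,h]$. This difference is a nonzero analytic function vanishing at $0$, so it is strictly monotone on $[0,h]$ for small $h$. It remains to rescale and, if necessary, change the sign.

(2) The network $2\sigma(2t-1)+1-\sigma(t)$ vanishes for $t\le0$ and equals $2t^2/(1-t^2)$ on $[0,1/2]$. Rescaling gives a hinge. ∎

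We now build an exact partition of unity by cutting small caps off $X$, from the outside in. A related sequence of cuts was used by Hanin and Sellke [9], with the depth growing with the number of cuts. Here all cuts are made in the same two layers.

**Proposition 3.** *Suppose that $\sigma$ has a hinge of width $p$. Let $X$ be a compact subset of the ball $\{|x|\le R\}$, and let $\mathcal C\subset X$ be a finite set such that every point of $X$ is within $\delta$ of $\mathcal C$. There are points $c_1,\dots,c_P\in\mathcal C$, with $P\le|\mathcal C|(4R/\delta+3)$, and a network $(\phi_1,\dots,\phi_P)\in\mathcal F_2$ with both widths at most $pP$, such that on $X$*
$$\phi_i\ge0,\qquad \sum_i\phi_i=1,\qquad \phi_i(x)>0\ \Rightarrow\ |x-c_i|<2\delta .$$

*Proof.* Consider the pairs $(c,j)\in\mathcal C\times\mathbb Z$ with $\big|j-|c|^2/\delta^2\big|\le2R/\delta+1$. List them as $(c_1,j_1),\dots,(c_P,j_P)$ with $j_1\ge\dots\ge j_P$. Define the affine functions
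$$\ell_i(x)=\frac{2c_i\cdot x-|c_i|^2}{\delta^2}-j_i+2=\frac{|x|^2-|x-c_i|^2}{\delta^2}-j_i+2 .$$

Given $x\in X$, take $c\in\mathcal C$ with $|x-c|\le\delta$. Then $\big||x|^2-|c|^2\big|\le2R\delta$, so the pair $(c,\lfloor|x|^2/\delta^2\rfloor)$ is in the list, at some position $i(x)$. We have $\ell_{i(x)}(x)\ge1$. Moreover, $j_i>|x|^2/\delta^2-1$ for $i\le i(x)$, so
$$i\le i(x)\ \text{ and }\ \ell_i(x)>0\quad\Longrightarrow\quad|x-c_i|^2<3\delta^2.\tag{3}$$

Let $\rho$ be the hinge. Put $F_0=0$ and
$$F_i=\sum_{l\le i}\frac{\rho(a\ell_l)}{\rho(a)},\qquad u_i=\frac{\rho\big(a'(1-F_i)\big)}{\rho(a')},\qquad \phi_i=u_{i-1}-u_i .$$
Here first $a$ and then $a'$ are chosen in $(0,1]$ so that all arguments of $\rho$ lie in $[-1,1]$ for $x\in X$. The first hidden layer computes the $\rho(a\ell_l)$ and the second computes the $u_i$.

For $x\in X$, the sequence $F_i(x)$ is nondecreasing, and it is at least $1$ for $i\ge i(x)$. Hence $u_i(x)$ is nonincreasing, starts at $u_0=1$, and vanishes for $i\ge i(x)$. So the $\phi_i(x)$ are nonnegative and add up to $1$. If $\phi_i(x)>0$, then $i\le i(x)$ and $\ell_i(x)>0$, and (3) applies. ∎

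Let $\omega_g$ denote the modulus of continuity of $g$. To stay inside the target, we push each sample of $g$ onto a nearby face. Similar deformations are used in the smooth approximation of maps into polyhedra [8].

**Theorem 4.** *In the setting of Proposition 3, let $L$ be a finite simplicial complex of dimension $m$, and let $\kappa$ be a Lipschitz constant for its barycentric coordinates. Let $g:X\to|L|$ be continuous, with $\kappa\,\omega_g(2\delta)<1/(m+1)$. Then the values of $g$ on $\mathcal C$ determine an explicit network $\mathcal N\in\mathcal F_2$, with both widths at most $p|\mathcal C|(4R/\delta+3)$, such that for all $x\in X$ the point $\mathcal N(x)$ lies in the carrier of $g(x)$ and*
$$|\mathcal N(x)-g(x)|\le\big(1+m\kappa\operatorname{mesh}(L)\big)\,\omega_g(2\delta).$$
*Consequently, $\operatorname{dep}(\sigma)=2$ whenever $\sigma$ has a hinge.*

*Proof.* Put $\tau=\kappa\,\omega_g(2\delta)$. Obtain $y_i$ from $g(c_i)$ by setting to zero the barycentric coordinates that are at most $\tau$ and rescaling the others to have sum $1$. The largest coordinate survives, and the deleted ones add up to at most $m\tau$. Thus $|y_i-g(c_i)|\le m\tau\operatorname{mesh}(L)$. Define
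$$\mathcal N=\sum_i\phi_i\,y_i.$$

Suppose that $\phi_i(x)>0$. Then $|g(x)-g(c_i)|\le\omega_g(2\delta)$. Every vertex $v$ with $\beta_v(y_i)>0$ has $\beta_v(g(c_i))>\tau$, and hence $\beta_v(g(x))>0$. So $y_i$ lies in the carrier of $g(x)$, within the stated distance of $g(x)$. Both properties pass to the convex combination $\mathcal N(x)$.

Letting $\delta\to0$ gives $\operatorname{dep}(\sigma)\le2$, and Corollary 1 gives equality. ∎

The straight-line homotopy between $\mathcal N$ and $g$ stays in $|L|$. No triangulation of $X$ and no subdivision of $L$ is needed, and only the output layer depends on $g$. For Lipschitz $g$, the widths are $O(\epsilon^{-n-1})$. We do not claim that this exponent is optimal.

## 5. Universal Approximation Theorem for Polyhedra

In this section, we determine all continuous $\sigma$ with $\operatorname{dep}(\sigma)<\infty$. No monotonicity or smoothness is assumed.

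**Definition 6.** We say that $\sigma$ has *unique continuation* if every network $\mathbb R\to\mathbb R$, of any depth, that is constant on some nonempty open interval is constant.

We use the Titchmarsh convolution theorem [11, Theorem 4.3.3]. It states that nonzero compactly supported distributions $\mu,\nu$ on $\mathbb R$ satisfy
$$\max\operatorname{supp}(\mu*\nu)=\max\operatorname{supp}\mu+\max\operatorname{supp}\nu.$$

**Proposition 4.** *Suppose that $\rho\in\mathcal F_k$ is a nonconstant function of one variable that is constant on an open interval. For every $\eta>0$ there are $\zeta\in\mathcal F_k$ and $\eta'\in(0,1)$ such that $\zeta=0$ on $[-2,\eta']$ and $|\zeta(t)-t_+|\le\eta$ on $[-2,2]$.*

*Proof.* A maximal interval on which $\rho$ is constant has a finite endpoint. After subtracting a constant and making an affine change of variable, $\rho=0$ on $[-4,0]$ and $0\in\operatorname{supp}\rho$.

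For $0<s\le2$, the translate $\rho(t-s)$ vanishes on $[-2,s]$. It is therefore enough to show that the function $t$ lies in the closed span of these translates in $C[0,2]$.

Let $\mu$ be a signed measure on $[0,2]$ that annihilates them. Define $\nu(t)=\rho(-t)$ on $[-2,0]$ and $\nu=0$ elsewhere. Then $\max\operatorname{supp}\nu=0$, and $(\mu*\nu)(s)=0$ for all $s>0$. By Titchmarsh's theorem, $\mu$ is concentrated at $0$, so it annihilates the function $t$. The Hahn–Banach theorem completes the proof. ∎

The function $\zeta$ may oscillate and change sign, so the construction of Section 4 can produce negative values. We first build a partition of unity with signs and then correct it.

**Proposition 5.** *Under the hypothesis of Proposition 4, let $U_1,\dots,U_P$ be a relatively open cover of a compact set $X\subset\mathbb R^n$. There are $\phi_1,\dots,\phi_P\in\mathcal F_{2k+1}$ such that, on $X$, we have $\phi_i\ge0$, $\sum_i\phi_i=1$, and $\phi_i=0$ outside $U_i$.*

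*Proof.* The hypothesis implies that $\sigma$ is not a polynomial, so Theorem 1 is available.

*Step 1: approximation that preserves zeros.* Every continuous $f:X\to[0,1]$ is a uniform limit of networks $b\in\mathcal F_{k+1}$ that vanish wherever $f$ does. Indeed, take $\zeta$ from Proposition 4 and $f_1\in\mathcal F_1$ with $|f_1-f|\le\min(\eta,\eta')$. Then $b=\zeta\circ f_1$ has the required zeros, and $|b-f|\le2\eta$.

*Step 2: nonnegative bumps.* Let $E\subset G\subset X$, with $E$ compact and $G$ relatively open. We construct $c\in\mathcal F_{2k+1}$ with $c\ge0$ on $X$, $c\ge1$ on $E$ and $c=0$ on $X\setminus G$.

Take $q_1\in\mathcal F_k$ within $1/4$ of $4|t|$ on $[-2,2]$, and let $t_*$ minimize $q_1$ on that interval. Then $|t_*|\le1/8$. The network $q(t)=q_1(t+t_*)-q_1(t_*)$ vanishes at $0$, is nonnegative on $[-1/4,5/4]$, and is at least $1$ on $[3/4,5/4]$.

Apply Step 1, with error $1/4$, to a continuous $f:X\to[0,1]$ equal to $1$ on $E$ and to $0$ outside $G$. Then $c=q\circ b$ has the required properties.

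*Step 3: a partition of unity with signs.* Fix a continuous partition of unity $\psi_1,\dots,\psi_P$ with $\operatorname{supp}\psi_i\subset U_i$. We claim that for every $\epsilon>0$ there are $\chi_i\in\mathcal F_{2k+1}$ such that, on $X$,
$$\sum_i\chi_i=1,\qquad|\chi_i-\psi_i|\le\epsilon,\qquad \chi_i=0\ \text{ wherever }\psi_i=0.$$

Put $\theta(t)=\zeta(1-t)/\zeta(1)$. Then $\theta(0)=1$, and $\theta$ vanishes on a neighbourhood of $1$. For small $\eta$, it is uniformly close to $(1-t)_+$ on $[-1,3]$. With $\theta$ fixed, use Step 1 to approximate each $\psi_i$ by some $b_i$. Put $F_0=0$, $F_i=b_1+\dots+b_i$ and
$$\chi_i=\theta(F_{i-1})-\theta(F_i).$$
This vanishes wherever $b_i$ does. If the $b_i$ are accurate enough, then $\theta(F_P)=0$, so the sum of the $\chi_i$ telescopes to $1$. Finally, $F_i$ is close to $\psi_1+\dots+\psi_i\in[0,1]$, so $\chi_i$ is as close to $\psi_i$ as we wish.

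*Step 4: correction of the signs.* Let $E_j=\{\psi_j\ge1/P\}$ and $G_j=\{\psi_j>1/(2P)\}$. The sets $E_j$ cover $X$. By Step 2, choose $c_{ij}\ge0$ that is at least $1$ on $\operatorname{supp}\psi_i\cap E_j$ and vanishes outside $U_i\cap G_j$. These functions do not depend on $\epsilon$. Define
$$\phi_i=\chi_i+\epsilon\sum_j(c_{ij}-c_{ji}).$$
Then $\sum_i\phi_i=1$. Since $G_i\subset U_i$, we also have $\phi_i=0$ outside $U_i$.

It remains to check the sign. On $G_i$,
$$\phi_i\ge\frac1{2P}-\epsilon-\epsilon\sum_jc_{ji},$$
which is positive for small $\epsilon$. Outside $G_i$, all the $c_{ji}$ vanish. At such a point, either $\psi_i=0$ and $\chi_i=0$, or else $\chi_i\ge-\epsilon$ and $\sum_jc_{ij}\ge1$. In both cases $\phi_i\ge0$. ∎

We can now state the classification.

**Theorem 5.** *For a continuous activation function $\sigma$, the following are equivalent:*

1. *$\sigma$ does not have unique continuation.*
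2. *$\operatorname{dep}(\sigma)<\infty$.*
3. *Every continuous map from a compact set $X\subset\mathbb R^n$ to a polyhedron $Y$ is homotopic to a network, of some depth, that maps $X$ into $Y$.*

*If a network with $k$ hidden layers violates unique continuation, then $2\le\operatorname{dep}(\sigma)\le2k+1$.*

*Proof.* (1)⇒(2). Given $g:X\to Y$ and $\epsilon>0$, triangulate $Y$ with mesh at most $\epsilon$. Apply Proposition 5 to the sets $U_v=\{\beta_v\circ g>0\}$, and put $\mathcal N=\sum_v\phi_v\,v$. Then $\mathcal N\in\mathcal F_{2k+1}$, and $\mathcal N(x)$ lies in the carrier of $g(x)$. So it lies in $Y$ and within $\epsilon$ of $g(x)$. The lower bound on $\operatorname{dep}(\sigma)$ is Corollary 1.

(2)⇒(3). Sufficiently close maps into $Y$ are homotopic.

(3)⇒(1). Let $X$ be a closed planar annulus and $Y$ the boundary of a triangle in the plane. Take a network $\mathcal N:X\to Y$ that is not null-homotopic. It is onto. The preimage in $X$ of the interior of an edge is nonempty and relatively open, so it contains an open disc.

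Let $\lambda$ be a nonzero affine function vanishing on that edge. The network $\lambda\circ\mathcal N$ vanishes on the disc, but not at some other point. Its restriction to the line through that point and the centre of the disc violates unique continuation. ∎

**Corollary 2.** *We have $\operatorname{dep}(\sigma)=\infty$ for every real-analytic $\sigma$, including the logistic function, tanh, softplus, GELU, SiLU and the sine. The same holds for a residual set of $\sigma\in C(\mathbb R)$, in the topology of locally uniform convergence.*

*Proof.* Networks with an analytic activation function are analytic, which proves the first statement.

If $\sigma$ lacks unique continuation, then after affine changes some network vanishes on $[0,1]$ and equals $1$ at some point $t$. Fix the architecture and an integer bound on $|t|$ and on all the parameters. By compactness, the set of $\sigma$ admitting such a network is closed. It contains no polynomial, so it is nowhere dense. There are countably many such sets. ∎

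## 6. Complexity of the Network under an Approximate Constraint

If the output may leave $Y$ by a fixed amount, Theorem 1 makes every homotopy class accessible with one hidden layer. In this section, we show that the cost can be exponential in the dimension, for every target that is not contractible.

We first prove that the spherical means of a sum of few $V$-functions are close to a polynomial. The proof uses the Gegenbauer expansion on the ball, as in Petrushev [20]. See [14] for earlier comparisons between ridge and polynomial approximation of radial functions. Let $\mu$ be the uniform probability measure on the closed unit ball $B^d$, and let $\overline H(t)$ be the mean of a function $H$ over the sphere of radius $t$.

**Proposition 6.** *Let $H$ be a sum of $T$ continuous functions on $\mathbb R^d$, the $a$-th being a $V_a$-function with $\dim V_a\le k$, where $1\le k<d$. For every integer $J\ge1$ there is a polynomial $p$ of degree less than $2J$ such that*
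$$\int\big|\overline H(|u|)-p(|u|)\big|^2\,d\mu(u)\le T\Big(\frac dJ\Big)^{d-k}\int H^2\,d\mu .$$

*Proof.* We may assume $\dim V_a=k$. Let $\mathcal P_j$ be the space of polynomials of degree at most $j$ that are orthogonal in $L^2(\mu)$ to all polynomials of degree less than $j$. Let $\mathcal E_j$ be the space of homogeneous polynomials of degree $j$, with the inner product given by the uniform probability measure on $S^{d-1}$. Both spaces have dimension $D_j=\binom{d+j-1}{j}$.

Define the Gegenbauer polynomials by $\sum_jC_j(t)z^j=(1-2tz+z^2)^{-d/2}$. For unit vectors $\xi,\xi'$ we use two classical facts.

- The function $C_j(\xi\cdot\xi')$ is the reproducing kernel of $\mathcal E_j$. Indeed, the generating function is the Poisson kernel divided by $1-z^2$, so $C_j$ is the sum of the zonal kernels of degrees $j,j-2,\dots$
- The function $u\mapsto C_j(\xi\cdot u)$ belongs to $\mathcal P_j$, and
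$$\int C_j(\xi\cdot u)\,C_j(\xi'\cdot u)\,d\mu(u)=\frac{d}{d+2j}\,C_j(\xi\cdot\xi').$$
Indeed, $\mu$ is the projection of the uniform measure on $S^{d+1}$, whose zonal kernel of degree $j$ is $\frac{d+2j}{d}C_j$.

Comparing Gram matrices gives a linear isometry $\Theta_j:\mathcal E_j\to\mathcal P_j$ that sends the kernel at $\xi$ to a fixed multiple of $C_j(\xi\cdot u)$. It commutes with rotations.

Suppose that $Q\in\mathcal E_j$ vanishes on a subspace $V$. Then $\Theta_jQ$ is orthogonal to $C_i(\xi\cdot u)$ for all $i$ and all unit vectors $\xi\in V$. These functions span the polynomial $V$-functions. Hence $\Theta_jQ$ is orthogonal to every continuous $V$-function.

Identify homogeneous polynomials with their restrictions to the sphere, so that $1\in\mathcal E_{2j}$. The polynomials $e_j=\Theta_{2j}1$ are radial of degree $2j$, and they form an orthonormal basis of the radial functions in $L^2(\mu)$.

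The elements of $\mathcal E_j$ that vanish on every $V_a$ form a subspace of codimension at most $T\binom{k+j-1}{j}$. Take an orthonormal basis $f_1,\dots,f_{D'}$ of this subspace and complete it to one of $\mathcal E_j$. By rotation invariance, the sum of the squares of the whole basis equals $D_j$ on the sphere. Therefore
$$Q=\frac1{D_j}\sum_{b\le D'}f_b^2\in\mathcal E_{2j}$$
vanishes on every $V_a$ and takes values in $[0,1]$ on the sphere. For $j\ge J$, it follows that
$$\|1-Q\|^2\le\int_{S^{d-1}}(1-Q)=\frac{D_j-D'}{D_j}\le T\prod_{i=k}^{d-1}\frac{i}{i+j}\le T\Big(\frac dJ\Big)^{d-k}.$$

Let $H_{2j}$ be the projection of $H$ onto $\mathcal P_{2j}$. Since $H\perp\Theta_{2j}Q$,
$$|\langle H,e_j\rangle|^2=|\langle H_{2j},\Theta_{2j}(1-Q)\rangle|^2\le T(d/J)^{d-k}\,\|H_{2j}\|^2 .$$
The function $\overline H(|u|)$ is the projection of $H$ onto the radial functions. Take $p=\sum_{j<J}\langle H,e_j\rangle e_j$ and sum the last inequality over $j\ge J$. ∎

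Let $Y\subset\mathbb R^M$ be a nonempty polyhedron that is not contractible. By Whitehead's theorem and simplicial approximation, for some $m\ge0$ there is a Lipschitz map $\alpha:\partial[-1,1]^{m+1}\to Y$ that is not null-homotopic. Here $m$ need not be the dimension of $Y$. Write $Y_t$ for the closed $t$-neighbourhood of $Y$, and fix $\tau>0$ for which there is a retraction $\Pi:Y_{4\tau}\to Y$.

For $d\ge512$, put $h=d^{-5}$ and
$$\pi(u,z)=h^{-1}\big(|u|^2-\tfrac14,\ z\big)\in\mathbb R^{m+1}\qquad(u\in\mathbb R^d,\ z\in\mathbb R^m).$$
Define
$$X_d=\big\{(u,z)\in B^d\times[-1,1]^m:\ \|\pi(u,z)\|_\infty\ge1\big\},\qquad g_d=\alpha\Big(\frac{\pi}{\|\pi\|_\infty}\Big):X_d\to Y .$$
Thus $X_d$ is a convex body from which a thin tube around a round sphere has been removed.

**Theorem 6.** *There are constants $c,C>0$, independent of $d$, with the following properties.*

1. *Some ReLU network with two hidden layers, whose widths and Lipschitz constant are at most $d^C$, is within $\tau$ of $g_d$ on $X_d$.*
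2. *Let $\mathcal N$ be a ridge sum of width $W$ that is $\Lambda$-Lipschitz on $B^d\times[-1,1]^m$, where $\Lambda\ge2$. Suppose that $\mathcal N$ is within $\tau$, on $X_d$, of some map $X_d\to Y$ homotopic to $g_d$. Then*
$$\log\Lambda\cdot\log(W\Lambda)\ge c\,d\log d .$$

*In particular, if $\Lambda\le d^A$, then $W\ge d^{-A}e^{cd/A}$, whatever the activation functions and the weights.*

*Proof.* Constants may change from line to line.

(1) The map $G(y)=\min(1,\|y\|_\infty)\,\alpha(y/\|y\|_\infty)$, with $G(0)=0$, is bounded and Lipschitz. On $X_d$ we have $g_d=G\circ\pi$, and $\|\pi\|_\infty\le1/h$.

Extend $G$ periodically from $[-2/h,2/h]^{m+1}$ by reflections. A Fejér mean of degree $d^{O(1)}$ approximates it within $\tau/4$. This mean has $d^{O(1)}$ terms, each a bounded multiple of a sine or cosine of a linear form. Piecewise linear interpolation of each term gives a one-hidden-layer ReLU network $\widetilde G$ within $\tau/2$ of $G$ on the cube.

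Likewise, interpolating each square $u_i^2$ gives a one-hidden-layer ReLU network $\widetilde\pi$ within $\min(1,\tau/(2\operatorname{Lip}G))$ of $\pi$. All widths and weights are $d^{O(1)}$, and $\widetilde G\circ\widetilde\pi$ is the required network.

(2) We have $\mathcal N(X_d)\subset Y_\tau$, and $\Pi\circ\mathcal N$ is homotopic to $g_d$. By the Weierstrass theorem, fix a polynomial $q$ with $|q|\le1/2$ on $Y_\tau$ and $q\ge1$ where $2\tau\le\operatorname{dist}(\cdot,Y)\le4\tau$.

Let $I=\{t\ge0:|t^2-1/4|\le h\}$, an interval contained in $[1/2-2h,1/2+2h]$. For a unit vector $\xi$, consider the box
$$\Sigma_\xi=\{(t\xi,z):t\in I,\ \|z\|_\infty\le h\}.$$
Its relative boundary lies in $X_d$, and $\pi$ maps it homeomorphically onto $\partial[-1,1]^{m+1}$. So $\Pi\circ\mathcal N$ is not null-homotopic on $\partial\Sigma_\xi$, and therefore $\mathcal N(\Sigma_\xi)\not\subset Y_{4\tau}$.

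By connectedness, $\operatorname{dist}(\mathcal N,Y)=3\tau$ at some point of $\Sigma_\xi$. This point is at distance at least $2\tau/\Lambda$ from $\partial\Sigma_\xi$. Hence $\Sigma_\xi$ contains an $(m+1)$-ball of radius $\tau/\Lambda$ on which $q\circ\mathcal N\ge1$. Let $v$ be the volume of this ball, a constant multiple of $\Lambda^{-m-1}$.

Let $s$ be the least positive integer with $2^m4^{-s}\le v$, and put $k=2s\deg q$. Then $k\le C\log\Lambda$. If $k>d/2$, then $\log\Lambda\ge cd$ and the conclusion holds. So assume $k\le d/2$, and define
$$H(u)=\int_{[-1,1]^m}q\big(\mathcal N(u,z)\big)^{2s}\,dz .$$
Expanding the integrand shows that $H$ is a sum of at most $W^k$ continuous $V$-functions with $\dim V\le k$. Each $V$ is spanned by the $u$-components of $k$ of the vectors $w_i$.

Every point of the removed tube is within distance $1$ of $X_d$. Thus $|\mathcal N|\le C+\Lambda$, and $0\le H\le(C\Lambda)^k$ on $B^d$. Put $I'=[1/4,3/4]\setminus I$. The balls found above and the choice of $s$ give
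$$\int_I\overline H\ge v,\qquad\int_{I'}\overline H\le\frac v2.\tag{4}$$

Take $p$ from Proposition 6 with $J=d^2$, and let $E=\int_{1/4}^{3/4}|\overline H-p|$. The radial density $d\,t^{d-1}$ of $\mu$ is at least $4^{-d}$ on this interval. By the Cauchy–Schwarz inequality,
$$E^2\le4^d\,W^k\,d^{-d/2}\,(C\Lambda)^{2k}.\tag{5}$$

On $[1/4,3/4]$, Markov's inequality gives $\|p'\|_\infty\le16d^4\|p\|_\infty$, and hence $\|p\|_\infty\le64d^4\|p\|_1$. Therefore
$$\int_I|p|\le\frac{256}{d}\,\|p\|_1\le\frac12\|p\|_1,$$
that is, $\int_I|p|\le\int_{I'}|p|$. It follows that $\int_I\overline H\le\int_{I'}\overline H+E$, and (4) gives $E\ge v/2$.

Substituting in (5) and taking logarithms,
$$\frac d2\log d-d\log4\le k\log W+2k\log(C\Lambda)+2\log\frac2v\le C\log\Lambda\cdot\log(W\Lambda).$$
The left side is at least $\frac14d\log d$, because $d\ge512$. ∎

**Remark 3.** With no assumption on $\Lambda$, the theorem gives $W\Lambda\ge\exp\sqrt{c\,d\log d}$. So, for a Lipschitz activation function, the width and the weights cannot both be polynomial in $d$. We do not obtain a bound on $W$ that is independent of $\Lambda$.

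## 7. Example

In this section, we exhibit the obstruction in dimension three. Remove a ring from a cube:
$$X=[-4,4]^3\setminus\big\{(x,y,z):\ 1<|x|+|y|<3,\ |z|<1\big\}.$$
Let $Y=\partial[-1,1]^2$. With the function of Remark 1, define
$$\mathcal N(x,y,z)=\big(\operatorname{clip}(|x|+|y|-2),\ \operatorname{clip}(z)\big).$$
This is a ReLU network. Its first hidden layer has the six neurons $(\pm x)_+$, $(\pm y)_+$, $(\pm z)_+$, and its second hidden layer has four neurons.

At each point of $X$, at least one coordinate of $\mathcal N$ is $\pm1$, so $\mathcal N(X)\subset Y$. The boundary of the square $[1,3]\times\{0\}\times[-1,1]$ lies in $X$ and is mapped homeomorphically onto $Y$. Hence $\mathcal N$ is not null-homotopic. By Theorem 3, with $n=3$ and $m=1$, no one-hidden-layer network $X\to Y$ is homotopic to this network of ten neurons, whatever its width and activation functions.

It matters that the cavity is enclosed. If the ring is replaced by the straight tunnel $\{|x|<1,\ |z|<1\}$ through the cube, then the one-hidden-layer network $(\operatorname{clip}(x),\operatorname{clip}(z))$ takes values in $Y$ and winds once around the tunnel.

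## 8. Conclusion

Requiring a network to take its values in a polyhedron changes both parts of the classical theory. One hidden layer is never enough, and it can miss every nontrivial homotopy class. The condition on the activation function is no longer that it is not a polynomial, but that its networks lack unique continuation. For the usual non-analytic activation functions, the two hidden layers proposed in [19] are both necessary and sufficient, and the weights can be written down from samples of the map.

Two questions remain open here. We do not know whether $\operatorname{dep}(\sigma)$ can be finite and larger than two, nor whether the Lipschitz constant can be removed from Theorem 6.
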